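# Exact Transfer Theorems for Unique Characterisability and Learnability of Ontology-Mediated Temporal Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The known results that lift unique characterisability and learnability from ontology-mediated queries to their temporalisations rely on containment reduction, frontiers or normal forms. We replace these sufficient conditions by exact ones. We treat path queries with 'next' and strict or reflexive 'eventually' (but not 'until'), over any conjunction-closed class of domain queries and any non-temporal first-order ontology, with certain answers computed at each time point separately. A satisfiable path query is uniquely characterisable iff it is safe and its non-redundant domain queries are uniquely characterisable. For learning from a positive example and membership queries, we use the domain learner as a black box and determine precisely when polynomial learnability transfers. Safety is not needed if finitely presented infinite examples are admitted. Nor is it needed for learning with equivalence queries, provided that domain queries can be evaluated efficiently.

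## 1. Introduction

A set of labelled data examples uniquely characterises a query if, up to equivalence, no other query in a given class agrees with all the labels. Such sets help to explain queries, and exact learning with membership queries is impossible without them [4, 5]. Jung, Ryzhikov, Wolter and Zakharyaschev [1, 2] asked when characterisability and learnability survive the passage from a class Q of domain queries, mediated by an ontology O, to the class LTL_p(Q) of *path queries*

q = r_0 ∧ o_1(r_1 ∧ o_2(r_2 ∧ … ∧ o_n r_n)), with r_i ∈ Q and o_i ∈ {○, ◇, ◇_r}. (1)

Here ○ means 'at the next moment', ◇ 'later' and ◇_r 'now or later'. They gave sufficient conditions. Our aim is to give necessary and sufficient ones, for every O and every Q closed under ∧.

**Non-temporal case.** The existing transfer theorems depend on how the non-temporal problem is solved. The one for characterisations [1, Theorem 5] needs containment reduction, which provides each query with a canonical data instance. It also needs every query in Q to have a characterisation whose only positive example is that instance. The one for learning [1, Theorem 7] needs Q to be the class ELIQ of tree-shaped conjunctive queries (CQs). The ontologies must be ELHIF-ontologies in normal form with computable polysize frontiers, that is, small complete sets of least generalisations. These assumptions exclude unions of queries, the learning of queries with cycles, and learning wrt general EL-ontologies.

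**Temporalisation.** Theorem 1 removes both assumptions of the first result. A satisfiable path query is uniquely characterisable iff it is safe and each of its components is uniquely characterisable within Q. Safety can be dropped if ◇_r is disallowed, if the temporal depth is bounded, or if finitely presented infinite examples are admitted. In all cases, polysize characterisations for Q yield polysize temporal ones. The result on infinite examples answers, for the queries (1), the question raised in the outlook of [1].

**Learning.** Theorem 2 turns an arbitrary membership query learner for Q into a temporal one, preserving both polynomial-time and polynomial query learnability.

- Without ◇_r, path queries are learnable iff Q is.
- Given a depth bound, or membership queries on infinite examples, all path queries are learnable iff Q is learnable and common positive examples of two domain queries can be found efficiently.
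- Safe path queries are learnable iff, in addition, meet-reducibility can be tested efficiently.

Theorem 3 shows that, if domain queries can be evaluated efficiently, LTL_p(Q) is learnable with membership and equivalence queries iff Q is. As applications, we obtain polynomial-time learners for path queries over c-acyclic CQs (with a depth bound) and over EL-concepts wrt EL-ontologies (with equivalence queries). We also confirm the conjecture of [1] that normal forms are unnecessary, as far as polynomial query learnability wrt ELHIF-ontologies is concerned.

The main obstacle is that domain queries joined by ◇_r may be matched at the same time point, and no canonical instances are available to keep them apart. We separate them using the questions asked by the domain learner itself. Its negative examples split a conjunction, and its positive examples reveal components that have been skipped.

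## 2. Related Work

Safety, normal forms for path queries, the use of long empty stretches in examples, and the pigeonhole argument against unsafe queries are due to Fortin et al. [3]. They were lifted to ontologies in [1, 2], the work closest to ours. That a learner's questions form a unique characterisation is a standard observation; see [5].

Infinite examples were introduced to this area by Sestic [9] and by ten Cate, Fisman, Ohayon and Sestic [8]. The latter characterise propositional formulas built from ◇, ∧ and ∨ by transfinite words, with a doubly exponential size bound. Their language allows branching and disjunction but has no ○ and no ontology, so the results are incomparable with ours.

Locating a position by a prefix and a suffix goes back to Angluin's algorithm for automata [10]. Argyros and D'Antoni [11] learn symbolic automata by running copies of a learner for the transition predicates; see also [12]. We borrow this idea. Their algorithm needs equivalence queries and a Boolean algebra of predicates. Its cost also depends on the size of a deterministic automaton, which is exponential already for ◇(A ∧ ○^n B).

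## 3. Temporal Data and Queries

**Domain queries.** An *ontology* O is a consistent finite set of first-order sentences. A *data instance* is a finite set of ground atoms, read under the unique name assumption. Fix an individual a. A *letter* is a data instance that mentions a and is satisfiable with O. The *blank* letter {⊤(a)} is denoted by ∅.

Let Q be a class of first-order formulas with one free variable that contains ⊤ and ⊥ and is closed under ∧. We write y ⊨ r if a is a certain answer to r over the letter y wrt O. Entailment r ⊨ s, equivalence ≡ and satisfiability are defined over letters. A query is *trivial* if it is equivalent to ⊤. Our transfer proofs use only two facts:

- **(L1)** y ⊨ r ∧ s iff y ⊨ r and y ⊨ s;
- **(L2)** ∅ ⊨ r iff r is trivial.

A query r is *meet-reducible* if r ≡ s ∧ s′ for some s, s′ ∈ Q, neither of which is equivalent to r. A pair (P, N) of finite sets of examples *uniquely characterises* r within a class if r is, up to equivalence, the only member that *fits* it, that is, holds in all of P and in none of N.

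**Path queries.** A *temporal data instance* D is a non-empty word of letters, continued by blanks. As in [2], a domain query holds at a position if the letter there satisfies it, and D ⊨ q means that q holds at position 0. The *temporal depth* tdp(q) of (1) is n. The subclass of LTL_p(Q) without ◇_r is denoted by LTL_p^{○◇}(Q).

In [2], letters are padded with ⊤-atoms so that they share their individuals. We do not pad; for the concrete languages mentioned in this paper it makes no difference. We also exclude unsatisfiable examples, which are positive for every query. For learners, this is no restriction whenever satisfiability is decidable within the resources allowed.

An *∞-instance* is a finite concatenation W of letters and factors u^∞, where u is a non-empty word. The factor u^∞ stands for uuu⋯ ⋯uuu, with the copies of u ordered as ω + ω*. Every point has a successor, so the semantics is unchanged. The size of W is that of the expression. By the standard Ehrenfeucht–Fraïssé argument [13], the truth value of q in W equals its truth value in the word obtained by replacing ∞ with n, for all sufficiently large n. Hence equivalent queries agree on ∞-instances. Over ordinals, in contrast, ○◇A and ◇○A differ [8].

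**Patterns.** A *link* is a constraint on a distance. It is either *rigid*, [=d] with d ≥ 1, or *flexible*, [≥d] with d ≥ 0. We call d its *bound*. A *pattern* is a sequence

π = r_0 c_1 r_1 … c_m r_m

of links c_i and satisfiable *components* r_i ∈ Q, where r_1, …, r_{m−1} are non-trivial, c_m = [≥1] and r_m = ⊤. A *match* of π in a word y_0…y_t is a map h with h(0) = 0 and h(m) = t such that y_{h(i)} ⊨ r_i and h(i) − h(i−1) satisfies c_i, for all i.

A satisfiable query (1) becomes a pattern as follows. Read ○, ◇, ◇_r as [=1], [≥1], [≥0]. Erase trailing trivial r_i with i > 0, together with their links. Erase the other trivial r_i with i > 0, adding up the adjacent links. Finally, append [≥1] ⊤. By (L2), for any letter y, we have D ⊨ q iff Dy matches π. Conversely, each pattern defines a path query. We therefore work with patterns and words. A word becomes an example by dropping its last letter, and one-letter words match no pattern.

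A component r_i is *lone* if 0 < i < m and both c_i and c_{i+1} are flexible. The following rules preserve equivalence and do not increase the depth:

- **(r1)** if a lone component is entailed by a neighbour to which it is joined by [≥0], delete it together with that link;
- **(r2)** if c_i = [≥0] and r_{i−1} ∧ r_i is unsatisfiable, replace c_i by [≥1].

A pattern is *reduced* if neither rule applies. Reduced patterns are a variant of the normal forms in [2, 3]. We show in Section 5 that a query has only one, up to equivalence of components. The *components of q* are those of its reduced pattern, and q is *safe* if none of its lone components is meet-reducible. Note that q has at most tdp(q) lone components.

## 4. Isolating Domain Queries

We begin with the only property of domain characterisations that we need.

**Lemma 1.** *Let (P, N) uniquely characterise r within Q, and let s ∈ Q.*

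*(a) If r ⊭ s, then some letter in P does not satisfy s.*

*(b) If r ⊨ s and s ⊭ r, then some letter in N satisfies s.*

*Proof.* Otherwise r ∧ s in case (a), and s in case (b), would fit (P, N) without being equivalent to r. ∎

In particular, P is non-empty for satisfiable r, and N is non-empty for non-trivial r. We also read N as a word listing its letters.

**Frames.** Let b exceed all bounds in π. A *slotted word* has some positions marked as *slots*, including the first and the last, and is blank elsewhere. Two consecutive slots form a *gap*, which is *short* if their distance is less than b. Consider two operations:

- **(f1)** blank and unmark a slot other than the first and the last;
- **(f2)** stretch a short gap to length b by inserting blanks.

A *frame* for π is a slotted word that matches π but ceases to do so after any one operation. From a word with b letters that matches π, we obtain a frame by marking all positions and applying operations while the match survives. This takes at most 2b steps, since each one decreases the number of slots plus the number of short gaps.

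Cutting π at its rigid links gives *chains* F_0, …, F_k. An *embedding* of a sequence of flexibly linked components in a word maps them monotonically to letters satisfying them, and moves strictly forward across every link other than [≥0]. A chain *accepts* a word if it has an embedding that sends its first component to the first position and its last component to the last position.

**Lemma 2.** *Suppose a frame for π has short gaps of lengths d_1, …, d_k, in this order.*

*(a) The rigid links of π are [=d_1], …, [=d_k], in this order.*

*(b) Take any slotted word with the same sequence of short gaps, and cut its sequence of slot letters at these gaps into words w_0, …, w_k. The matches of π in it are exactly the combinations of accepting embeddings of F_c in w_c, for c ≤ k.*

*Proof.* By (L2), a match in a slotted word sends all components to slots.

(a) A match in the frame hits every slot, since otherwise it would survive (f1). So each gap is spanned by exactly one link, and each link spans at most one gap. A flexible link cannot span a short gap, since the match would survive (f2). A rigid link has length between 1 and b − 1, so it spans a short gap.

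(b) Each rigid link spans at least one gap, and spans only short ones. Different links span different gaps. As there are k rigid links and k short gaps, the c-th rigid link spans exactly the c-th short gap. Within w_c, distinct slots are at least b apart, so a link [≥d] with d ≥ 1 is satisfied iff its ends go to distinct slots. ∎

Fix a frame and a chain F with components s_0, …, s_l. Let w_F be the part of the frame accepted by F. For a non-empty word u, let ⟨u⟩ be the frame with w_F replaced by the letters of u, placed at distance b from one another. By Lemma 2,

⟨u⟩ matches π iff F accepts u.

The lone components in F are s_1, …, s_{l−1}. Observe also that F accepts w_F w_F iff l ≥ 1.

**Contexts.** Let l ≥ 1. A *context* is a pair (u, v) of words such that u is empty or begins with a letter satisfying s_0, and v is empty or ends with a letter satisfying s_l. It is *inner* if both words are non-empty. Define:

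- f(u) as the largest i ≤ l such that s_0, …, s_{i−1} embed in u with s_0 at the first position;
- g(v) as the least j ≥ 0 such that s_{j+1}, …, s_l embed in v with s_l at the last position.

Thus f(u) = 0 iff u is the empty word ε, and g(v) = l iff v = ε. For l = 0, the only context is (ε, ε), and f(ε) = g(ε) = 0.

The *interval* of (u, v) is {f(u), …, g(v)}. If it is {i}, we say that (u, v) *isolates* i. The *section* of (u, v) is the set of letters y such that F accepts uyv. For l ≥ 1, the contexts (ε, w_F) and (w_F, ε) isolate 0 and l, respectively.

**Lemma 3.** *Let (u, v) be a context with i = f(u) and j = g(v).*

*(a) If i > j, then F accepts uv.*

*(b) If i ≤ j and (u, v) is inner, then F accepts uwv iff s_i, …, s_j embed in w. In particular, F rejects uv.*

*(c) If i ≤ j, the section is defined by s_i ∧ … ∧ s_j when all links between these components are [≥0], and is empty otherwise.*

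*Proof.* Part (a) and the 'if' directions follow by concatenating embeddings. Conversely, take an accepting embedding in uwv or uyv. The components sent into u form an initial segment that does not contain s_l, so their indices are below i. Symmetrically, those sent into v have indices above j. Hence s_i, …, s_j are all sent into the middle part. ∎

So a context that isolates i gives access to s_i. The next lemma tells us how to recognise such contexts.

**Lemma 4.** *Let π be reduced and let (u, v) be an inner context with a non-empty interval. Suppose its section is defined by a satisfiable r with a unique characterisation (P, N).*

*(a) If the interval is a singleton, then F rejects uN^n v for all n.*

*(b) Otherwise, r is meet-reducible and F accepts uN^n v for all n ≥ l − 1.*

*Proof.* Let the interval be {i, …, j}. If i = j, no letter in N satisfies s_i, and (a) follows from Lemma 3(b).

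If i < j, then s_i, …, s_j are lone and joined by [≥0]. By (r1), no two adjacent ones are comparable, so each s_t is strictly weaker than r. By Lemma 1(b), each s_t holds in a letter of N. Therefore s_i, …, s_j embed in N^n. Finally, take the least t with s_i ∧ … ∧ s_t ≡ r. Then t > i, and r is the conjunction of the strictly weaker queries s_i ∧ … ∧ s_{t−1} and s_t. ∎

It remains to recognise neighbouring components and the link between them. For 1 ≤ e ≤ b, let ⟨uyzv⟩_e be ⟨uyzv⟩ with the distance between y and z changed to e.

**Lemma 5.** *Let π be reduced.*

*(a) If f(u) = i < l, then f(uy) > i for all y ⊨ s_i, and f(uy) = i + 1 for some such y. This y can be found among the positive examples of any unique characterisation of s_i. The symmetric statement holds for g.*

*Now let (u, v) and (u′, v′) isolate i and i′, where i < i′.*

*(b) Let P and P′ be the positive examples of unique characterisations of s_i and s_{i′}. Then i′ = i + 1 iff F accepts uyzv′ for all y ∈ P and z ∈ P′. If F rejects such a word, the interval of (uy, zv′) is non-empty and lies strictly between i and i′.*

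*(c) Let i′ = i + 1, and let [≥d] be the link between s_i and s_{i+1}. For y ⊨ s_i and z ⊨ s_{i+1}, the word ⟨uyzv′⟩_e matches π iff e ≥ d. For x ⊨ s_i ∧ s_{i+1}, the chain F accepts uxv′ iff d = 0.*

*Proof.* (a) Clearly f(uy) > i. Suppose f(uy) ≥ i + 2. As s_i cannot be sent into u, both s_i and s_{i+1} are sent to y. So y ⊨ s_{i+1}, the link between them is [≥0], and s_{i+1} is lone. In this situation s_i ⊭ s_{i+1} by (r1), and it suffices to choose y ⊨ s_i with y ⊭ s_{i+1}. Lemma 1(a) provides such a positive example.

(b) By (a), we have f(uy) > i and g(zv′) < i′. If i′ = i + 1, Lemma 3(a) gives acceptance. If i′ > i + 1, choose y and z with f(uy) = i + 1 and g(zv′) = i′ − 1; then Lemma 3(b) gives rejection. The last claim follows from Lemma 3(a).

(c) The second claim is Lemma 3(c). For the first, consider the map h_0 that sends s_i to y, s_{i+1} to z, and the other components to their places in u, v′ and the rest of the frame. It is a match whenever e ≥ d, in particular for e = b.

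Suppose e < d and h is a match in ⟨uyzv′⟩_e. Then h sends s_i strictly before y, or s_{i+1} strictly after z. In the first case, follow h up to s_i and h_0 from s_{i+1} on. This is a match in ⟨uyzv′⟩, because the two parts are at least b apart. By Lemma 2(b), it embeds s_0, …, s_i in u, contrary to f(u) = i. The second case is symmetric. ∎

By Lemma 5(a), every index of a reduced chain is isolated by some context.

## 5. Unique Characterisations

**Theorem 1.** *Let O be any ontology and let q ∈ LTL_p(Q) be satisfiable.*

*(i) The query q is uniquely characterisable wrt O within LTL_p(Q) iff q is safe and all its components are uniquely characterisable wrt O within Q.*

*(ii) In each of the following settings, q is uniquely characterisable iff all its components are:*

- *within LTL_p^{○◇}(Q), for q in this class;*
- *within the queries of depth at most n, for n ≥ tdp(q);*
- *within LTL_p(Q), with ∞-instances as examples.*

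*(iii) If the satisfiable queries in Q have polysize unique characterisations, then those in (i) and (ii) can be chosen of size polynomial in |q| (and n).*

We first define the examples. Let π be a reduced pattern whose components have unique characterisations. Take a positive example for each component, and place these letters at distances max(d, 1), where d is the bound of the respective link. The resulting word w^+ matches π. Let b be its length, and let w be a frame obtained from it.

For a chain F with components s_0, …, s_l, let (P_i, N_i) characterise s_i. We choose a context (u_i, v_i) isolating each i. If l = 0, it is (ε, ε). Otherwise, put (u_0, v_0) = (ε, w_F), (u_l, v_l) = (w_F, ε) and

u_i = x_0…x_{i−1}, v_i = z_{i+1}…z_l, for 0 < i < l,

with x_j, z_j ∈ P_j supplied by Lemma 5(a). The set T consists of the following words, where (t2)–(t5) range over all chains:

- **(t1)** w^+, w, and all results of applying (f1) or (f2) once to w;
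- **(t2)** ⟨w_F w_F⟩;
- **(t3)** ⟨u_i y v_i⟩ for all i and y ∈ P_i ∪ N_i, and ⟨u_i v_i⟩ for 0 < i < l;
- **(t4)** ⟨u_i y z v_{i+1}⟩_e for i < l, y ∈ P_i, z ∈ P_{i+1} and 1 ≤ e ≤ b;
- **(t5)** ⟨u_i x v_{i+1}⟩ for i < l and one letter x ⊨ s_i ∧ s_{i+1}, if there is any.

For n ∈ ℕ ∪ {∞}, the set T_n contains in addition all ⟨u_i N_i^n v_i⟩ with 0 < i < l. For n = ∞, the separating blanks are put inside the repeated factor.

**Lemma 6.** *Let π′ be a reduced pattern that agrees with π on T. Then π′ has the same links as π, and equivalent components, provided that one of the following holds:*

*(a) no lone component of π is meet-reducible;*

*(b) π′ has no link [≥0];*

*(c) π′ has at most n lone components and agrees with π on T_n, for some n ∈ ℕ ∪ {∞}.*

*Proof.* As w^+ matches π′, all bounds in π′ are below b. By (t1), w is a frame for π′ too. By Lemma 2, the two patterns have the same rigid links, and each chain F of π corresponds to a chain F′ of π′ that accepts w_F. Let s′_0, …, s′_{l′} be the components of F′.

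By (t2), l′ = 0 iff l = 0. The contexts (u_0, v_0) and (u_l, v_l) isolate 0 and l′ in F′. By (t3), s′_0 fits (P_0, N_0) and s′_{l′} fits (P_l, N_l), so s′_0 ≡ s_0 and s′_{l′} ≡ s_l. This settles the case l = 0. It also shows that all (u_i, v_i) are contexts for F′.

Let 0 < i < l. By (t3), F′ rejects u_i v_i and accepts u_i y v_i for y ∈ P_i. By Lemma 3, the interval of (u_i, v_i) in F′ is non-empty, and its section is defined by a conjunction of components of F′. This conjunction belongs to Q and fits (P_i, N_i), so it is equivalent to s_i. The interval is a singleton {t_i}. In case (b) this follows from Lemma 3(c). In cases (a) and (c) it follows from Lemma 4(b), since F rejects every u_i N_i^n v_i by Lemma 4(a).

Put t_0 = 0 and t_l = l′. We have t_{i+1} > t_i for all i < l. For i + 1 < l this is Lemma 5(a), as u_{i+1} = u_i x_i. For i + 1 = l it holds because v_{l−1} is non-empty. By Lemma 5(b) and (t4) with e = b, we get t_{i+1} = t_i + 1. Hence l′ = l and s′_i ≡ s_i for all i.

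Finally, let [≥d] and [≥d′] be corresponding links. By (t4) and Lemma 5(c), max(d, 1) = max(d′, 1). If the conjunction of the adjacent components is satisfiable, (t5) shows that d = 0 iff d′ = 0. If it is not, both bounds are positive by (r2). ∎

Lemma 6 implies the uniqueness of reduced patterns claimed in Section 3. Given two equivalent ones, replace Q by the closure under ∧ of their components, ⊤ and ⊥. This class is finite up to equivalence, so all its members have unique characterisations within it, and case (c) applies.

*Proof of Theorem 1.* Let π be the reduced pattern of q. For sufficiency, label T or T_n according to π. A query that fits these examples is satisfiable, since w^+ is positive, and so is equivalent to q by Lemma 6. For (iii), note that b ≤ tdp(q) + 2, and take the letter x in (t5) from a characterisation of s_i ∧ s_{i+1}.

For necessity, let E be a finite example set that q fits. Fix a frame for π.

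Suppose a component s_i of some chain is not uniquely characterisable. It is non-trivial, as ⊤ is characterised by the positive example ∅. Let (u, v) isolate i. Let Y consist of ∅, a letter satisfying s_i, and all letters in E, in the frame and in uv. Some s ∈ Q with s ≢ s_i agrees with s_i on Y. Replacing this occurrence of s_i by s gives a pattern π′ with the same links, which therefore lies in the class under consideration. It agrees with π on all words and ∞-instances over Y, and so fits E. For the same reason, the frame is a frame for π′, and (u, v) still isolates i. Its section is now defined by s, so π′ is not equivalent to π.

Suppose next that E consists of finite words and that a lone s_i is equivalent to s ∧ s′, with s and s′ strictly weaker than s_i. Both s and s′ are non-trivial. Let π_n result from replacing s_i by n copies of the pair s, s′, with all these components joined by [≥0]. Every word that matches π matches π_n. The converse holds for words of length at most n, since some pair must then be matched at a single position. So π_n fits E for large n. Now take y ⊨ s and y′ ⊨ s′, neither satisfying s_i, and let (u, v) isolate i. Then ⟨u(yy′)^n v⟩ matches π_n but, by Lemma 3(b), not π. ∎

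Theorem 1 contains [1, Theorem 5]. Here are two cases that the latter does not cover.

**Example 1.** Let O be an ELHI-ontology in a finite signature σ, and let Q be the closure of the σ-ELIQs under ∧ and ∨. Wrt the empty ontology, A ∨ B has no characterisation with a single positive example. However, every satisfiable r ∈ Q has a unique characterisation.

To see this, write r as a disjunction of satisfiable ELIQs r_1, …, r_t. As O is Horn, a letter satisfies a disjunction iff it satisfies a disjunct. By [1, Theorem 3], there is a finite set N of instances such that a σ-ELIQ holds in some member of N iff it entails no r_j. Take N as the negative examples, and the canonical instances of the r_j as the positive ones. A query that fits them is entailed by every r_j, and each of its disjuncts entails some r_j. Consequently, a satisfiable query in LTL_p(Q) is uniquely characterisable iff it is safe.

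**Example 2.** Let O be empty and let Q consist of all CQs in a fixed signature. A CQ is uniquely characterisable iff it is equivalent to a *c-acyclic* one, in which every cycle passes through the answer variable [5]. So a satisfiable path query over arbitrary CQs is uniquely characterisable iff it is safe and all its components are equivalent to c-acyclic CQs.

## 6. Exact Learnability

Let L be any ontology language. A *learner* is a deterministic algorithm that receives O ∈ L and a positive example of the target, called the *seed*. It asks membership queries and outputs a query equivalent to the target. Its *cost* is either its running time or the total size of its questions and output. It is *efficient* if the cost is polynomial in the sizes of the target and the input.

The two cost measures give polynomial-time and polynomial query learnability. All statements below hold for either measure, used consistently. As in [1], one may restrict targets to the signature of O throughout.

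We need two conditions on L and Q.

- **(W)** An efficient algorithm receives O, queries r, s ∈ Q, a positive example for each, and membership oracles for both. It returns a letter satisfying r ∧ s or reports that there is none.
- **(M)** An efficient algorithm receives O, a query r ∈ Q, a positive example and a membership oracle for r. It decides whether r is meet-reducible, under the promise that r is equivalent to a conjunction of queries that are not.

For CQs, (W) is mild. For the query measure, it holds whenever satisfiability of data instances is decidable: try all quotients of the canonical instance of r ∧ s. For the time measure, it holds whenever satisfiability and containment reduction are tractable, the latter in the sense of [2].

**Theorem 2.** *For every ontology language L, the following hold wrt L-ontologies.*

*(i) LTL_p^{○◇}(Q) is efficiently learnable iff Q is.*

*(ii) The following are equivalent:*

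- *Q is efficiently learnable and (W) holds;*
- *LTL_p(Q) is efficiently learnable given a bound n, in unary, on the depth of the target;*
- *LTL_p(Q) is efficiently learnable with membership queries on ∞-instances.*

*(iii) The safe queries in LTL_p(Q) are efficiently learnable iff Q is efficiently learnable and (W) and (M) hold.*

*Proof of sufficiency.* Let 𝔄 be an efficient learner for Q. Run it on a target r. Let P consist of the seed and the positively answered questions, and N of the negatively answered ones. Then (P, N) uniquely characterises r, because any query that fits it produces the same run.

Let π be the reduced pattern of the temporal target q, and let D be the seed. We compute a frame from D∅, with b the length of this word. By Lemma 2, this reveals the rigid links and lets us ask whether a given chain accepts a given word. Each chain F is then learnt in four steps.

*Step 1: the ends.* Test whether l = 0 by asking about w_F w_F. If so, run 𝔄 on the section of (ε, ε), seeded with the only letter of w_F, and stop. Otherwise, run 𝔄 on the sections of (ε, w_F) and (w_F, ε), seeded with the first and the last letter of w_F.

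A *record* consists of an isolating context, together with the seed, the output and the set P of the run of 𝔄 on its section. We now have records for 0 and l. Records are kept in the order of their indices, which need not be known.

*Step 2: finding a missing component.* Apply the test of Lemma 5(b) to each two neighbouring records. If all tests succeed, every index has a record, and we go to Step 4. Otherwise, we obtain an inner context (u, v) whose interval is non-empty and lies strictly between two neighbouring records.

*Step 3: isolating it.* Suppose F rejects uv and accepts uw′v. To *shrink along w′*, find the shortest prefix w″y of w′ such that F accepts uw″yv, and replace u by uw″. The new interval is contained in the old one, since f can only grow. It is non-empty by Lemma 3(a), and y belongs to the new section.

First shrink along w_F, which is possible by Lemma 3(b). This gives a letter x of w_F in the section. By Lemma 3(c), the section is defined by a conjunction of components. Run 𝔄 on it with seed x, obtaining r and (P, N). Then decide whether the interval is a singleton:

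- in (i), it always is, by Lemma 3(c);
- in (ii), it is iff F rejects uN^n v, respectively uN^∞ v, by Lemma 4;
- in (iii), it is iff r is not meet-reducible, by Lemma 4 and safety. The promise in (M) holds because r is equivalent to a conjunction of lone components of a safe query.

If the interval is a singleton, add a record and return to Step 2. Otherwise, find the least t such that F accepts uN^t v. By Lemma 4, t < l. Shrink along N^t. The new section contains a letter of N, so the interval has become strictly smaller. It still contains x, as it is defined by a subconjunction of the old one. Run 𝔄 again with the same seed x, and repeat.

*Step 4: the links.* For each two neighbouring records, apply Lemma 5(c) to their seeds to find max(d, 1). If this value is 1, then d = 1 in (i). In (ii) and (iii), apply (W) to the two learnt queries, using the sections as oracles. If there is no common positive example, d = 1 by (r2). Otherwise, one more question decides whether d = 0.

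The algorithm thus finds π up to equivalence of components. It calls 𝔄 O(m²) times. Each call has a conjunction of components as its target and *a letter of D∅ as its seed*. Hence a single polynomial bounds the cost of all calls and the size of all letters they produce. Each new context extends the words of existing ones by polynomially many such letters, and there are at most m + 1 records. So the total cost is polynomial.

*Proof of necessity.* Let 𝔅 be an efficient learner in the setting concerned.

To learn r ∈ Q, run 𝔅 on r, regarded as a safe query of depth 0. Each question is answered by looking at its first letter. Let q* ≡ r be the output, and let r* be the conjunction of all domain queries in q*. If y ⊨ r, the one-letter instance y satisfies q*, so y ⊨ r* by (L2). If y ⊨ r*, a sufficiently long word y…y satisfies q*, so y ⊨ r. Thus r* ≡ r.

For (W), let x ⊨ r and z ⊨ s. If ∅ ⊨ s, return x. Otherwise, consider

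q_0 = r ∧ ◇_r(s ∧ ○s) and q_1 = r ∧ ◇(s ∧ ○s).

Both are safe, have depth 2 and hold in xzz. Any instance that separates them begins with a letter satisfying r ∧ s. Conversely, if y ⊨ r ∧ s, then yy separates them. Run 𝔅 on q_1 with seed xzz, answering by means of the oracles for r and s. If r ∧ s is satisfiable, some question must separate q_0 from q_1. It therefore suffices to inspect the first letters of the questions.

For (M), run the learner for safe queries on ◇_r r, seeded with the given letter. If r is not meet-reducible, this target is safe, and 𝔅 halts within its cost bound.

Otherwise, by the promise, r ≡ s_1 ∧ … ∧ s_t, where the s_j are not meet-reducible and can be taken non-trivial. Each s_j is strictly weaker than r. Let q_n be the path query that joins n copies of s_1, …, s_t by ◇_r and begins with ◇_r. It is safe, and it agrees with ◇_r r on instances of length at most n. It is not equivalent to ◇_r r, as witnessed by (y_1…y_t)^n with y_j ⊨ s_j and y_j ⊭ r.

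If 𝔅 asked only finitely many questions about ◇_r r, its run would coincide with its run on q_n for all large n. Its output would be equivalent to all these q_n, and hence to ◇_r r, which is impossible. So 𝔅 exceeds every cost bound. Thus r is meet-reducible iff 𝔅 exceeds its bound for the target ◇_r r. ∎

Two learners from the literature can be plugged in at once. For a fixed signature and the empty ontology, c-acyclic CQs are polynomial-time learnable [5]. ELIQs are polynomial-time learnable from a seed wrt DL-Lite_H and DL-Lite_F^− ontologies [7, Theorem 6]. In these logics, satisfiability and containment reduction are tractable [2, 7], so (W) holds. Recall also that a learner's questions form a characterisation, so Theorem 1(iii) applies.

**Corollary 1.** *Let Q be the class of c-acyclic CQs in a fixed signature, with the empty ontology, or the class ELIQ, with DL-Lite_H or DL-Lite_F^− ontologies. All satisfiable queries in LTL_p(Q), safe or not, have polysize unique characterisations by ∞-instances. They are polynomial-time learnable with membership queries on ∞-instances, and with ordinary membership queries given a depth bound.*

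Next we remove the normal form from the polynomial query part of [1, Theorem 7]. The simulation of fresh concept names follows an idea used for DL-Lite in [7].

**Corollary 2.** *Let L consist of ELHIF-ontologies, not necessarily in normal form, and admit computable polysize frontiers within ELIQ. Then the following are polynomial query learnable wrt L: the safe queries in LTL_p(ELIQ); all of LTL_p(ELIQ), given a depth bound; and LTL_p^{○◇}(ELIQ).*

*Proof.* Satisfiability and containment are decidable, so (W) holds. So does (M), because a non-trivial query is meet-reducible iff it is equivalent to the conjunction of its frontier. By Theorem 2, it remains to learn ELIQs.

Let O′ be the usual normal form of O, in which each concept C of O receives a fresh name X_C, axiomatised as equivalent to C. We translate each O′-letter y into an O-letter y° of polynomial size that satisfies the same ELIQs without fresh names. Replace each atom X_C(e) by a tree-shaped copy of C rooted at e. Then identify all individuals whose equality is entailed when the unique name assumption is dropped; this is decidable.

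Without that assumption, O ∪ y° and O′ ∪ y entail the same ELIQs without fresh names. Moreover, neither entails an equality between distinct individuals. Models of these theories are closed under direct products. Multiplying a model or a countermodel by models that separate each pair of individuals shows that the assumption changes neither satisfiability nor certain answers.

Every ELIQ is O′-equivalent to the result of replacing each X_C by C. So the ontologies O′ inherit computable polysize frontiers. By [1, Theorem 7] for depth 0, ELIQs are polynomial query learnable wrt ELHIF-ontologies in normal form that have such frontiers. Run that learner for O′, asking y° in place of y. Eliminate the fresh names from its output, and return a smallest equivalent ELIQ. ∎

**Equivalence queries.** Now let the learner also propose hypotheses from the class being learnt. It is told either that the hypothesis is correct or a finite counterexample. As usual [5], the cost at every moment must be polynomial in the sizes of the target, of O, and of the largest example received so far. In this setting we need no safety, no depth bound, and neither (W) nor (M).

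**Theorem 3.** *Suppose that y ⊨ r is decidable for O ∈ L and r ∈ Q (in polynomial time, for the time measure). Then LTL_p(Q) is efficiently learnable wrt L with membership and equivalence queries iff Q is.*

*Proof.* (⇒) Simulate the temporal learner on the target r with seed x, as in Theorem 2. Given a hypothesis H, return the one-letter instance x if it does not satisfy H. Otherwise, all non-trivial domain queries in H can be matched at position 0. Then a one-letter instance satisfies H iff it satisfies the conjunction r* of all domain queries in H. Ask the equivalence query r*. Either we are done, or its counterexample is a one-letter counterexample to H.

(⇐) Let π be the reduced pattern of the target q, and let D be the seed. Take a finite set Y of letters that contains those of D∅. Section 4 uses only (L1) and (L2), so it applies with Y as the set of all letters. Over Y, a section is learnt by asking about every letter, and (W) is solved by inspection.

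Let K(Y, n) be the resulting algorithm of Theorem 2(ii) with depth bound n. For n ≥ tdp(q), it runs in time polynomial in n and the sizes of D and Y. We abort it if it exceeds that bound. It returns links and, for each component, a *probe*: a word ⟨u·v⟩ with a hole, together with a letter of D∅ in its section.

Whatever n is, the section of a probe over *all* letters is defined by a conjunction of consecutive components of π. Indeed, the frame does not depend on Y. The context is either an end context, or an inner one with uv rejected and a non-empty section. So Lemma 3 applies.

We maintain Y, initially the letters of D∅, and a pool of probes. Each probe in the pool has a suspended run of the domain learner on its section. The output of a terminating run is treated as its last hypothesis. Round n = 1, 2, … proceeds as follows.

1. Run K(Y, n). If it is aborted, go to the next round.
2. For each returned probe, select a pool member whose section agrees with it on Y. If there is none, add the probe to the pool, start a new run for it, and select it.
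3. Resume every run in the pool. Answer its membership queries through its probe, and its equivalence queries by counterexamples from Y. Suspend it when its hypothesis agrees with its section on Y.
4. Ask the equivalence query built from the returned links and the hypotheses of the selected members. Stop if it is correct. Otherwise, add the letters of the counterexample to Y.

Pool members have pairwise distinct sections, so there are O(m²) of them. Their runs receive only letters of D∅ and of temporal counterexamples. Hence their total cost is polynomial. It remains to bound the number of rounds.

Let C consist of ⊥, the conjunctions of consecutive components of π, and the conjunctions of two components of π. Let ⊨_Y be entailment on C relative to the letters in Y. As Y grows, this relation shrinks at most |C|² = O(m⁴) times.

Consider a round n ≥ tdp(q) in which a counterexample extends Y to Y′. Let π_Y result from reducing π relative to Y. Then K(Y, n) returns the links of π_Y, and the selected sections agree with the components of π_Y on Y.

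Suppose that ⊨_{Y′} equals ⊨_Y and that all selected hypotheses agree with their sections on Y′. Every application of (r1) and (r2) leading to π_Y remains valid over Y′, so π_Y and π agree on words over Y′. The selected sections and the components of π_Y are defined by members of C, so they agree on Y′ as well. Thus the proposed query agrees with q on all instances over Y′, contradicting the counterexample.

Therefore, in each such round, either ⊨_Y shrinks or some run receives a counterexample in the next round. Both events happen only polynomially often. ∎

EL-concepts are polynomial-time learnable with membership and equivalence queries wrt EL^r-ontologies, that is, EL with range restrictions [6]. They can also be evaluated in polynomial time. Although EL has no finite frontiers within ELIQ [1, Theorem 1], we obtain:

**Corollary 3.** *All path queries (1) over EL-concepts are polynomial-time learnable wrt EL^r-ontologies with membership and equivalence queries.*

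## 7. Outlook

For the path queries (1), the theorems above reduce characterisability and learnability to non-temporal questions. Three problems remain. First, Corollary 2 concerns polynomial query learnability only. For its polynomial-time version without normal forms, Theorem 2 settles the temporal step, but we have not supplied the non-temporal learner. Second, our frames rely on links being insensitive to the letters they span, so we do not improve the transfer theorem for 'until' [1, Theorem 6]. Third, it would be interesting to know whether exact transfer is possible with rigid predicates, or under the classical semantics for non-Horn ontologies, where time points cannot be evaluated separately.
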